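# Sequential Informative Sensing of Sparse Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Informative sensing chooses orthonormal projections to maximize the mutual information between a signal and its measurements. Chang, Weiss and Freeman remarked that ideal projections would put all the available information into the first few measurements, so that the information per projection falls like a step, and suspected that such projections do not exist. We show that for sparse signals they exist asymptotically, provided that each projection may depend on earlier measurements.

Our signal has $d$ independent coefficients, each nonzero with probability $\epsilon$. A nonzero coefficient is $A$ times a standardized variable with a fixed bounded density, and the sensor noise is standard Gaussian. We assume that $\epsilon\to0$ and that $k=\epsilon d$ grows faster than every power of $\ln(1/\epsilon)$. If the signal-to-noise ratio $\epsilon A^2$ tends to infinity, however slowly, the best sequential design gains, to first order, $\ln A$ nats per projection until the information is exhausted. This takes $k(1+\ln(1/\epsilon)/\ln A)\le 3k$ projections. Fixed designs need $d\epsilon^{o(1)}$ projections when $A$ is at most polynomial in $1/\epsilon$. More generally, whenever $A^2/\ln(1/\epsilon)\to\infty$, it takes $\Theta(k+d/A^2)$ sequential projections to collect a fixed fraction, between one half and one, of the information. For this signal model, the construction removes the factor $\log\log(d/k)$ from the known adaptive recovery bounds.

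## I. Introduction

How many linear measurements does it take to extract everything that a noisy sensor can learn about a sparse signal? Suppose that the signal has about $k$ spikes of size $A$ among $d$ coordinates, and that the noise has unit variance. Each spike then holds about $\ln(d/k)$ nats in its location and $\ln A$ nats in its amplitude. A projection aimed at a spike returns about $\ln A$ nats. But we do not know where to aim, and a projection chosen in advance has signal-to-noise ratio (SNR) only $kA^2/d$.

Chang, Weiss and Freeman [1] described a set of projections by its *capacity diagram*, which plots the information added by each successive projection. The area under the diagram is the same for every basis, so a good design moves the area to the front. Their ideal was a step-shaped diagram, which they suspected to be unattainable [1, Sec. III-A]. They analyzed designs that are fixed in advance, and mentioned the sequential designs of [2], [3] as related work. Later results on bandwise sampling [4] and on the information carried by Gaussian matrices [5], [6] also concern fixed designs.

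Sequential designs have been studied mostly through recovery guarantees. Arias-Castro, Candès and Davenport [7] showed that adaptivity cannot save more than a logarithmic factor of sensing energy. Malloy and Nowak [8] came close to this limit with $O(k\log(d/k))$ measurements. The closest work to ours is that of Indyk, Price and Woodruff [9], refined in [10]. They achieve constant-factor sparse recovery of an arbitrary signal with $O(k\log\log(d/k))$ adaptive measurements. Price and Woodruff [11] proved that $\Omega(\log\log d)$ measurements are necessary. Kamath and Price [12] treated a bounded number of rounds, and recorded the gap between $k\log\log d$ and $k+\log\log d$ for unlimited rounds. To our knowledge, the factor $\log\log(d/k)$ had not been removed at bounded SNR even for random spikes in Gaussian noise, and the sequential capacity was not known to first order.

In this paper we ask how far the designs of [1] can be improved by choosing the projections sequentially. We consider independent, rare spikes with a bounded amplitude density, and assume that $k$ exceeds every power of $\ln(d/k)$. We prove two results.

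- If the SNR tends to infinity, the optimal capacity diagram is asymptotically a step of height $\ln A$ and width at most $3k$ (Theorem 1).
- At any SNR with $A^2\gg\ln(d/k)$, the number of projections needed to collect most of the information is $\Theta(k+d/A^2)$ (Theorem 2).

The construction builds on the idea of [9] that shortening the list of possible locations raises the SNR of the next measurement. We superpose spikes at different stages of this process, as in superposition coding [13]. The new ingredient is a timetable that postpones reading each weak layer until the stronger layers can be subtracted.

## II. Sequential Informative Sensing

Let $s\in\mathbb R^d$ have coefficients $s_j=Ab_jg_j$, where all the $b_j$ and $g_j$ are independent. Each $b_j$ equals 1 with probability $\epsilon\le1/2$ and 0 otherwise. The $g_j$ share a fixed law with zero mean, unit variance and density at most $\kappa$. We call $j$ a *spike* if $b_j=1$. Sparsity in another orthonormal basis reduces to this case by rotating the projections. We write

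$$k=\epsilon d,\qquad L=\ln(1/\epsilon),\qquad \rho=\epsilon A^2 .$$

As in [1], the measurements are

$$y_t=w_t^Ts+\eta_t,\qquad t=1,\dots,p, \tag{1}$$

where the $w_t$ are orthonormal and the $\eta_t$ are independent standard Gaussians. A design is *fixed* if the $w_t$ are chosen in advance. It is *sequential* if $w_t$ may depend on $y_1,\dots,y_{t-1}$. We denote the suprema of $I(s;y)$ over the two classes by $C_{\rm fix}(p)$ and $C_{\rm seq}(p)$. A design may use independent randomness, on which the information is then conditioned. This does not change either supremum.

The individual capacity of the $t$th projection is

$$\nu(t)=I(s;y_t\mid y_1,\dots,y_{t-1})\ge0 .$$

It is the conditional entropy used in [1], less the entropy of the noise.

Let $z$ be an independent standard Gaussian vector, and put $x=s+z$ and $C_{\rm all}=I(s;x)$. The next observation is the sequential form of [1, eqs. (7), (19)].

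*Observation 1:* For every sequential design, the joint law of $(s,y)$ is unchanged if (1) is replaced by $y_t=w_t^Tx$. Any $p\le d$ sequentially chosen linear functionals of $x$ can be evaluated from $p$ such projections. Every design with $p=d$ satisfies $\sum_t\nu(t)=C_{\rm all}$.

*Proof:* Condition on $s$ and $y_1,\dots,y_{t-1}$. By induction, the component of $z$ orthogonal to $w_1,\dots,w_{t-1}$ is still standard Gaussian. Hence $w_t^Tz$ has the same conditional law as $\eta_t$. For the second claim, apply Gram–Schmidt to the functionals as they are chosen, taking any new direction when a functional lies in the span of the earlier ones. Finally, when $p=d$, the vectors $x$ and $y$ determine each other. ∎

We may therefore construct designs from arbitrary functionals of $x$, without regard to normalization or orthogonality.

## III. Analysis

### A. Fixed Projections

*Observation 2:* For all $p\le d$,

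$$C_{\rm fix}(p)\le\min\left\{\frac p2\ln(1+\rho),\ \ k(L+1)+\frac k2\ln\Big(1+\frac{A^2p}{d}\Big)\right\}. \tag{2}$$

*Proof:* The covariance of $y$ is $(1+\rho)I$, which gives the first bound. For the second, use $I(s;y)\le H(b)+I(s;y\mid b)$ and $H(b)\le k(L+1)$. Let $W_j$ be the $j$th column of the sensing matrix. The Gaussian entropy bound and Hadamard's inequality give

$$I(s;y\mid b)\le\frac12E\sum_jb_j\ln(1+A^2\|W_j\|^2).$$

Since $\sum_j\|W_j\|^2=p$, Jensen's inequality finishes the proof. ∎

### B. Sequential Projections

*Observation 3:* Put $\bar L=L+\frac12\ln(1+A^2)$. Then $C_{\rm all}\le k(\bar L+1)$, and

$$C_{\rm seq}(p)\le\min\left\{\frac p2\ln\Big(1+\frac{kA^2}{p}\Big),\ C_{\rm all}\right\}, \tag{3}$$

$$C_{\rm seq}(p)\le4k+4\rho p\bar L. \tag{4}$$

*Proof:* The bound on $C_{\rm all}$ is (2) with $p=d$, and $C_{\rm seq}(p)\le C_{\rm all}$ follows from Observation 1. By Bessel's inequality,

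$$\sum_{t\le p}Ey_t^2\le p+E\|s\|^2=p+kA^2. \tag{5}$$

Also $\nu(t)\le\frac12\ln Ey_t^2$, so Jensen's inequality gives (3). Inequality (4) is proved in the Appendix, by a change of measure in the spirit of [7]. ∎

The first term of (3) would bound even a sensor that captured the entire energy of the signal. We will see that it is attained to first order.

### C. From Recovery to Information

*Observation 4:* Let $\epsilon\to0$ and $A^2/L\to\infty$, and fix $0\le\delta<1$. Suppose that a procedure evaluates $p\le d$ functionals of $x$ and returns a set $F$, together with the values $x_j$ for $j\in F$. If $\Pr(j\in F\mid b_j=1)\ge1-\delta$ for at least $d'$ indices $j$, then

$$C_{\rm seq}(p)\ge(1-\delta-o(1))\,\epsilon d'\,(L+\ln A).$$

*Proof:* Let $\hat s_j=x_j$ if $j\in F$ and $|x_j|>2\sqrt L$, and let $\hat s_j=0$ otherwise. Then $\Pr(\hat s_j\ne0)\le\epsilon+e^{-2L}\le2\epsilon$. For one of the $d'$ indices, consider the event

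$$\{s_j\ne0,\ \hat s_j\ne0,\ |\hat s_j-s_j|\le\sqrt L\}.$$

Its probability $P$ is at least $\epsilon(1-\delta-o(1))$, because $\Pr(A|g_j|\le3\sqrt L)$ and $\Pr(|z_j|>\sqrt L)$ tend to zero. If $s_j$ and $\hat s_j$ were independent, its probability would be $P'\le4\kappa\epsilon^2\sqrt L/A$. Data processing gives

$$I(s_j;\hat s_j)\ge P\ln(P/P')-P\ge\epsilon(1-\delta-o(1))(L+\ln A).$$

The $s_j$ are independent, so $I(s;\hat s)\ge\sum_jI(s_j;\hat s_j)$. ∎

Apply this to the procedure that measures every coordinate. Together with Observation 3, it shows that under the same assumptions

$$C_{\rm all}\sim k(L+\ln A)\sim k\bar L. \tag{6}$$

## IV. Layered Projections

A spike known to lie in a list of $N$ coordinates can enter a unit-norm projection with magnitude about $A/\sqrt N$. While the list is long, a measurement therefore carries far fewer than $\ln A$ nats. This is where the factor $\log\log(d/k)$ of [9] arises.

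We would like to add such a weak projection to a strong projection of another spike, whose list is already short. The difficulty is that the strong amplitude is an unknown real number, which hides everything beneath it. We therefore store the sum and read only its strongest layer. Once that spike has been located and measured on its own, we subtract it and read the next layer.

*Observation 5:* For all $u>0$ and $\delta\in(0,1)$, there is a constant $C_0$ with the following property. For every integer $K\ge1$, there is a constant $C_1=C_1(u,\delta,K,\kappa)$ such that the conclusion below holds whenever the integer $n$ satisfies

$$K+2\le n\le A^u,\qquad A^2/n\ge C_1,\qquad \epsilon n\le K .$$

A randomized sequential procedure evaluates at most

$$K(1+u+\delta)\frac dn+C_1(\ln n)^{C_1} \tag{7}$$

functionals of $x$. It returns a set $F$ and the values of $x$ on $F$, and for every $j$,

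$$\Pr(j\notin F\mid b_j=1)\le\delta+C_0\beta,\qquad \beta=\Pr(\mathrm{Bin}(n,\epsilon)\ge K). \tag{8}$$

The proof occupies the rest of this section.

### A. Levels

Choose integers $r\ge3$ and $\ell\ge1$ with $u<(r-2)/\ell$ and $r/\ell\le u+\delta$. Then choose $\lambda>1$ so close to 1 that

$$\frac{r-2}{\ell\lambda^\ell}=\frac u{1-\gamma}\quad\text{for some }\gamma\in(0,1).$$

These constants depend only on $u$ and $\delta$. Put $m=rK$.

Let $a_0\ge1/(\lambda-1)$ be a large constant. We will choose $a_0$ in Section IV-D, and $C_1$ after it. Until then, $C$ and $c$ denote positive constants that depend on $u,\delta,K,\kappa$ but not on $a_0$. For $i\ge1$, define

$$a_i=a_0\lambda^i,\quad q_i=a_i-a_{i-1}\ge1,\quad M_i=\lceil e^{(r-2)q_i}\rceil,\quad \Pi_i=M_{i-\ell}M_{i-2\ell}\cdots,$$

where the product runs over positive indices. The sequence $\Pi_i$ is nondecreasing, and equals 1 for $i\le\ell$. The *levels* are the indices $i=1,\dots,R$ for which $K\Pi_i<n$.

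At level $i$, a spike will have magnitude about $e^{a_i}$ and a list of about $n/\Pi_i$ candidates. The largest magnitude that such a list allows, relative to the noise, is about $e^{\sigma_i}$, where

$$\sigma_i=\ln\big(A\sqrt{\Pi_i/n}\big).$$

We check that $a_i$ stays below $\sigma_i$. Since $q_i$ increases with $i$,

$$\ln\Pi_i\ge\frac{r-2}{\ell}\big(a_0\lambda^{i-\ell}-a_0\big)\ge\frac{u\,a_i}{1-\gamma}-ra_0 . \tag{9}$$

Next, $\sigma_i\ge(\ln\Pi_i)/u$. Indeed, both sides are affine in $\ln\Pi_i\in[0,\ln n]$, and the inequality holds at both endpoints because $n\le A^2$ and $n\le A^u$. Thus (9) gives $a_i\le(1-\gamma)\sigma_i+ra_0/u$. Since $\sigma_i\ge\frac12\ln C_1$, taking $C_1$ large ensures

$$a_i\le(1-\gamma/2)\,\sigma_i,\qquad i=1,\dots,R. \tag{10}$$

Finally, (9) and $\Pi_R<n$ give $\lambda^R\le C\ln n$. Hence

$$2^R\le C(\ln n)^C. \tag{11}$$

### B. Queries

Divide the coordinates into $\lceil d/n\rceil$ *batches* of size at most $n$. Label them by distinct pairs $(\alpha,v)$, with $1\le\alpha\le\ell$ and $1\le v\le U$, where $U\le d/(n\ell)+2$. Batch $(\alpha,v)$ passes in increasing order through the levels $i\equiv\alpha\pmod\ell$. It keeps a *list* $S$, initially the whole batch.

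At level $i$, its *query* is formed with fresh randomness as follows.

1. Split $S$ uniformly at random into $KM_i$ buckets whose sizes differ by at most one. Empty buckets are allowed.
2. Draw an $m\times KM_i$ matrix $\Gamma$, with one column per bucket and independent entries uniform on $[-1,1]$.
3. Form the $m\times d$ matrix $\Phi$. For $j\in S$, its $j$th column is the column of $\Gamma$ for the bucket of $j$, multiplied by $e^{a_i}/A$ and by an independent random sign. Its other columns are zero.

To *read* the query from an approximation $\tilde y$ of $\Phi s$, select $K$ buckets whose columns span a subspace nearest to $\tilde y$. Their union is the next list. This is the exhaustive decoder studied in [14].

By induction, the list entering level $i$ has size at most $K\lceil n/(K\Pi_i)\rceil\le2n/\Pi_i$. The list leaving the batch's last level has size at most $K$. We *finish* the batch by measuring $x_j$ separately for each $j$ in this final list. The set $F$ is the union of the final lists.

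### C. The Timetable

A *frame* is a set of $m$ measurements

$$Y=\sum_i\Phi_i x,$$

with at most one query $\Phi_i$ at each level. The level-$i$ query of batch $(\alpha,v)$ is placed in frame number $v-2^{R-i}$. It is read from

$$\tilde y=Y-\sum_{i'>i}\Phi_{i'}x_F, \tag{12}$$

where $x_F$ equals $x$ on $F$ and is zero elsewhere. This requires that the batches at the higher levels of the frame have been finished.

At each time $f=1-2^{R-1},\dots,U$, we do the following in order.

1. Finish the batches with $v=f$.
2. For each $i<R$, read level $i$ of frame $f-2^{R-i-1}$, if it exists.
3. Measure frame $f$ and read its level $R$.

We check that every step uses only what is already known. Consider the query at level $i<R$ of frame $f$, whose batch has $v=f+2^{R-i}$. It is read at time $f+2^{R-i-1}$.

- A batch at level $i'>i$ of the same frame is finished at time $f+2^{R-i'}\le f+2^{R-i-1}$. So (12) is available.
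- If our batch has a further level, its next query belongs to frame $v-2^{R-i-\ell}\ge f+2^{R-i-1}$. So its new list is ready in time.
- If it has no further level, it is finished at time $v$, which is after the reading.

A query at level $R$ is read at once, and its batch is finished at the next time step.

The total number of functionals is at most $m(U+2^R)+K\lceil d/n\rceil$. By $m=rK$, $r/\ell\le u+\delta$ and (11), this is bounded by (7).

### D. Error Analysis

Condition throughout on $b_j=1$ for one fixed $j$. The number of spikes in any batch is then stochastically at most $1+\mathrm{Bin}(n,\epsilon)$, so its first two moments are at most $C$.

A batch suffers a *loss at level $i$* if some spike in its level-$i$ list is missing from the next list. Let $\pi_i$ be the largest probability of this event over the batches that pass through level $i$. Fix one such batch and its level-$i$ frame. Write $\Phi_{i'}$, $S_{i'}$ and $B_{i'}$ for the query, list and batch at level $i'$ of that frame.

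*1) Interference.* Call the reading *clean* if, for every $i'>i$, batch $B_{i'}$ has no loss at any level $\ge i'$. By the union bound,

$$\Pr(\text{not clean})\le\sum_{i'>i}(i'-i)\pi_{i'}. \tag{13}$$

In a clean reading, (12) removes every spike from the higher layers, and

$$\tilde y-\Phi_is=\sum_{i'<i}\Phi_{i'}s+\sum_{i'}\Phi_{i'}z-\sum_{i'>i}\Phi_{i'}z_F .$$

Each batch contributes at most $K$ coordinates to $F$, and they lie in all of its lists. Hence the norm of this error is at most

$$Z=\sqrt m\sum_{i'<i}\frac{e^{a_{i'}}}{A}\|s_{B_{i'}}\|_1+\sum_{i'}\Big(\|\Phi_{i'}z\|+\sqrt{mK}\,\frac{e^{a_{i'}}}{A}\|z_{S_{i'}}\|\Big).$$

We bound $EZ$ without conditioning on cleanness. The first sum has expectation at most $Ce^{a_{i-1}}$, because consecutive $a_{i'}$ differ by at least 1.

For the second sum, we must allow for the dependence of the lists on $z$. With $\tau=4\ln\Pi_{i'}$,

$$\|z_{S_{i'}}\|^2\le\tau|S_{i'}|+\sum_{l\in B_{i'}}(z_l^2-\tau)^+ .$$

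Since $E(z_l^2-\tau)^+\le Ce^{-\tau/4}$, this gives

$$E\|z_{S_{i'}}\|^2\le C\,\frac{n}{\Pi_{i'}}\,(1+\ln\Pi_{i'}).$$

The fresh signs give $E\|\Phi_{i'}z\|^2\le m(e^{a_{i'}}/A)^2E\|z_{S_{i'}}\|^2$. Now use $\ln\Pi_{i'}\le2\sigma_{i'}$ and (10). The $i'$th term of the second sum has expectation at most

$$Ce^{a_{i'}-\sigma_{i'}}\sqrt{1+\sigma_{i'}}\le Ce^{-\gamma a_{i'}/4}.$$

These terms have a bounded sum. Therefore

$$EZ\le Ce^{a_{i-1}}. \tag{14}$$

*2) Failure of a clean reading.* Put $T=e^{q_i/(4r)}$, and consider five events.

(a) The list $S_i$ contains more than $K$ spikes. For $i\le\ell$, this has probability at most $\beta$. For $i>\ell$, two spikes must have shared a bucket at level $i-\ell$. A given pair shares a bucket there with probability at most $1/(KM_{i-\ell})$, so the event has probability at most $Ce^{-q_{i-\ell}}$.

(b) Two spikes share a bucket at level $i$. In the same way, this has probability at most $Ce^{-q_i}$.

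(c) Some spike $l$ of the batch has $|g_l|<1/T$. This has probability at most $C/T$, since the density of $g_l$ is bounded.

(d) $Z>Te^{a_{i-1}}$. This has probability at most $C/T$, by (14).

(e) None of (a)–(c) occurs, but some set of $K$ buckets omits a spike of $S_i$ and has columns whose span is within $2Te^{a_{i-1}}$ of $\Phi_is$.

To bound (e), condition on $s$, the list, the buckets and the signs. These determine (a)–(c) and are independent of $\Gamma$. Fix a set of $K$ buckets that omits a spike, and condition on all columns of $\Gamma$ except the column of that spike.

The remaining column has coefficient at least $e^{a_i}/T$ in magnitude in $\Phi_is$. It must therefore lie within $2T^2e^{-q_i}$ of a fixed affine subspace of dimension $K$. As it is uniform on $[-1,1]^m$, this has probability at most $C(T^2e^{-q_i})^{m-K}$. A union bound over the sets of buckets gives

$$\Pr(\text{e})\le C(KM_i)^K\big(T^2e^{-q_i}\big)^{(r-1)K}\le Ce^{-Kq_i/2}.$$

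Suppose that the reading is clean and none of (a)–(e) occurs. Some set of $K$ buckets contains all the spikes of $S_i$, and its span is within $Te^{a_{i-1}}$ of $\tilde y$. Every set that omits a spike is strictly farther from $\tilde y$. So there is no loss.

*3) Propagation of errors.* Combining these bounds with (13), and using $q_{i-\ell}=\lambda^{-\ell}q_i$, we obtain

$$\pi_i\le Ce^{-cq_i}+\beta\,\mathbf 1\{i\le\ell\}+\sum_{i'>i}(i'-i)\pi_{i'} .$$

Multiply by $3^i$ and sum over the finitely many levels. Since $\sum_{t\ge1}t3^{-t}=3/4$, the last term can be absorbed on the left:

$$\sum_i3^i\pi_i\le4C\sum_{i\ge1}3^ie^{-cq_i}+6\cdot3^\ell\beta .$$

Here $q_i=(\lambda-1)a_0\lambda^{i-1}$, so the first term on the right tends to zero as $a_0\to\infty$. Choose $a_0$ to make it at most $\delta$. Then choose $C_1$ large enough for (7) and (10).

The spike $j$ is missing from $F$ only if its batch suffers a loss, which has probability at most $\sum_i\pi_i$. This proves (8) with $C_0=6\cdot3^\ell$, and completes the proof of Observation 5. ∎

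## V. The Optimal Capacity Diagram

Throughout this section, limits are taken along any sequence of models with

$$\epsilon\to0,\qquad \frac{\ln k}{\ln L}\to\infty. \tag{15}$$

This includes $k=d^\theta$ for every fixed $\theta\in(0,1)$. The second condition makes the last term of (7) negligible. Some lower bound on $k$ is to be expected in view of [11].

### A. Growing Signal-to-Noise Ratio

*Theorem 1:* Assume (15) and $\rho\to\infty$. Put

$$p^*=k\Big(1+\frac{L}{\ln A}\Big),$$

which is eventually at most $3k$.

(i) If $p/k$ converges to a positive finite limit, then

$$C_{\rm seq}(p)\sim\min\{p,p^*\}\ln A .$$

(ii) There are sequential designs with $d$ projections whose capacity diagrams satisfy

$$\sum_{t=1}^d\big|\nu(t)-\mathbf 1\{t\le p^*\}\ln A\big|=o(C_{\rm all}).$$

(iii) If also $\ln A=O(L)$, then fixed designs that collect $(1-o(1))C_{\rm all}$ nats must have $p\ge d\,\epsilon^{o(1)}$.

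*Proof:* Since $A^2=\rho/\epsilon$, we have $A^2/L\to\infty$. Thus (6) applies and gives $C_{\rm all}\sim p^*\ln A$. The upper bound in (i) now follows from (3).

For the lower bound, let $p/k\to\mu$. Passing to subsequences, we may assume that $L/\ln A\to u_0\in[0,2]$. Fix $\delta\in(0,1/2)$, and use Observation 5 with

$$u=u_0+\delta,\qquad K=\lceil C_0/\delta^3\rceil,\qquad n=\lfloor(1-\delta)K/\epsilon\rfloor .$$

Its hypotheses eventually hold, because $\ln n=L+O(1)$ and $A^2/n\ge\rho/K\to\infty$. Chebyshev's inequality gives $\beta\le1/(\delta^2K)$. So a given spike is missed with probability at most $2\delta$.

Run the procedure on the first $\lfloor\theta d\rfloor$ coordinates, where

$$\theta=(1-\delta)^2\min\Big\{1,\frac{\mu}{1+u_0+2\delta}\Big\}.$$

By (7) and (15), it uses at most $(1-\delta+o(1))p$ functionals. Observation 4 gives

$$C_{\rm seq}(p)\ge(1-2\delta-o(1))\,\theta\,C_{\rm all}.$$

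Letting $\delta\to0$ proves (i).

For (ii), take $p=\lfloor p^*\rfloor$. Applying (i) along subsequences yields designs that collect $(1-o(1))C_{\rm all}$ nats. Complete them to $d$ projections in any way. By Observation 1, the added capacities sum to $o(C_{\rm all})$. For $t\le p$,

$$(\nu(t)-\ln A)^+\le\Big(\frac12\ln\frac{Ey_t^2}{A^2}\Big)^+\le\frac{Ey_t^2}{2A^2}.$$

By (5), these positive parts sum to $O(k)=o(C_{\rm all})$. The signed sum $\sum_{t\le p}(\nu(t)-\ln A)$ is also $o(C_{\rm all})$. This proves (ii).

For (iii), the second bound in (2) requires $\ln(1+A^2p/d)\ge2\ln A-o(L)$. Since $2\ln A\ge L$ eventually, this gives $p/d\ge e^{-o(L)}$. ∎

*Example 1:* Let $k=\sqrt d$ and $\rho=\ln d$. Then $C_{\rm all}\sim\frac34k\ln d$, and $3k$ sequential projections collect asymptotically all of it. By (2), any $3k$ fixed projections collect only $O(k\ln\ln d)$ nats. To match the sequential design, a fixed design needs $d^{1-o(1)}$ projections.

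### B. Arbitrary Signal-to-Noise Ratio

*Theorem 2:* Assume (15) and $A^2/L\to\infty$. Fix $\delta\in(0,1/2)$, and let $p_\delta$ be the least $p$ with $C_{\rm seq}(p)\ge(1-\delta)C_{\rm all}$. There is a constant $C_2=C_2(\delta,\kappa)$ such that eventually

$$\frac1{20}\Big(k+\frac d{A^2}\Big)\le p_\delta\le C_2\Big(k+\frac d{A^2}\Big).$$

The upper bound is achieved by a design that locates any given spike, and reads it up to the unit noise, with probability at least $1-\delta$.

*Proof:* For the upper bound, use Observation 5 with $u=2$, $K=1$, tolerance $\delta/4$, and

$$n=\lfloor\theta\min\{A^2,1/\epsilon\}\rfloor .$$

Here $\theta\le1$ is a constant small enough that $1/\theta\ge C_1$ and $C_0\theta\le\delta/4$. Since $\beta\le\epsilon n\le\theta$, a given spike is missed with probability at most $\delta/2$. The number of functionals is at most

$$4d/n+L^{O(1)}\le C_2(k+d/A^2)=o(d).$$

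Observation 4 and (6) give the required information.

For the lower bound, (6) gives $C_{\rm seq}(p_\delta)\ge(\frac12-o(1))k\bar L$. By (4), this eventually forces $p_\delta\ge d/(10A^2)$. Also, (3) and $1+kA^2/p\le(1+A^2)(1+k/p)$ give $C_{\rm seq}(p)\le p\bar L+k/2$. This eventually forces $p_\delta\ge0.4k$. The two bounds together give the claim. ∎

*Example 2:* Let $\rho=1$, and assume (15). Then $O(k)$ sequential projections collect 99% of the information and find 99% of the spikes on average. By (2), a fixed design needs $\Omega(k\log(d/k))$ projections for the same information. The recovery bound of [9] is $O(k\log\log(d/k))$.

## VI. Conclusion

For rare independent spikes in Gaussian noise, under (15) and with growing SNR, we have determined to first order how far informative sensing can be improved by sequential design. The optimal diagram has the step shape imagined in [1]. Nearly every projection on the step is as informative as one aimed directly at a spike. At bounded SNR, with $A^2\gg L$, we have determined the number of projections up to a constant factor.

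These results are asymptotic, and the construction has large constants and uses exhaustive search within each batch. They do not cover the generalized Gaussian image model of [1]. Our guarantees also average over the signal, whereas those of [9], [10] hold for every signal. We do not settle whether layered projections can remove the factor $\log\log(d/k)$ in that worst-case setting.

## Appendix

### Derivation of (4)

The coefficients are independent, so

$$I(s;y)\le\sum_jI(s_j;y\mid s_{-j}),$$

where $s_{-j}$ denotes all coefficients except $s_j$. Fix $j$, $s_{-j}$ and any randomness of the design. Let $P_v$ be the law of the measurements (1) when $s_j=v$. Then

$$\Lambda_v=\frac{dP_v}{dP_0}=\exp\big(v\xi-v^2\tau_j/2\big),$$

where

$$\tau_j=\sum_tw_{tj}^2\le1,\qquad \xi=\sum_tw_{tj}\Big(y_t-\sum_{l\ne j}w_{tl}s_l\Big).$$

Let $\bar P$ be the average of $P_v$ over a centered Gaussian $v$ of variance $A^2$. Its density with respect to $P_0$ is

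$$\bar\Lambda=(1+A^2\tau_j)^{-1/2}\exp\frac{\xi^2}{2(\tau_j+A^{-2})}.$$

Completing the square gives the pointwise bound $\Lambda_v/\bar\Lambda\le\sqrt{1+A^2}\,e^{v^2/(2A^2)}$.

Put $Q=(1-\epsilon)P_0+\epsilon\bar P$. The information about $s_j$ is at most $E\,D(P_{s_j}\|Q)$. The case $s_j=0$ contributes at most $-(1-\epsilon)\ln(1-\epsilon)\le\epsilon$.

For $s_j=v\ne0$, use $Q\ge P_0/2$ on the event $\Lambda_v\le e$, and $Q\ge\epsilon\bar P$ on its complement. This gives

$$D(P_v\|Q)\le1+\ln2+\frac{v^2}{2A^2}+\bar L\,P_v(\Lambda_v>e).$$

The function $\psi(t)=t\ln t-t+1$ is nonnegative and decreases on $(0,1)$. Therefore

$$\Big(1-\frac2e\Big)P_v(\Lambda_v>e)\le E_v\,\psi(1/\Lambda_v)=D(P_0\|P_v)=\frac{v^2}{2}E_0\tau_j,$$

and so $P_v(\Lambda_v>e)\le2v^2E_0\tau_j$. Averaging over $v=Ag_j$, over $s_{-j}$ and over the design, we get

$$I(s_j;y\mid s_{-j})\le4\epsilon+2\rho\bar L\,E[\tau_j\mid s_j=0].$$

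Finally, $\sum_j\tau_j=p$ implies $\sum_jE[\tau_j\mid s_j=0]\le p/(1-\epsilon)\le2p$. Summing over $j$ proves (4).
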